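\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Omb}{\overline{\Omega}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\Ene}{\mathcal{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Cnd}{\mathcal{D}}
\newcommand{\Esc}{\mathsf{E}}
\newcommand{\dx}{\,dx}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Physarum Dynamics for continuum Basis Pursuit]
{Physarum Dynamics for Continuum Basis Pursuit:
 Almost Everywhere Regularity and Convergence
 in Dimensions Two and Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

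\begin{abstract}
  We study the Physarum Dynamics associated with $L^1$ minimization
  under a homogeneous linear differential constraint with constant
  coefficients and constant rank, in a bounded convex domain of
  dimension two or three. This class contains the Dynamic
  Monge-Kantorovich equations, elastic mass optimization, and the
  Plateau problem for real currents. For finite-energy data that are
  locally H\"older continuous off a closed null set, with initial
  conductivity bounded away from zero, we construct a global
  generalized solution as a limit of the forward Euler scheme. Our
  main result is its partial regularity: on every bounded time
  interval it is a H\"older continuous solution of the equations
  outside a closed set of zero Lebesgue measure. On that set the
  adaptation law is obtained only as an inequality. The solution
  agrees with the classical one as long as the latter exists. It
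  approaches the set of minimizers at large times, with error $O(1/t)$
  in the cost for optimal transport with bounded forcing.
\end{abstract}

\maketitle

\section{Introduction}

The slime mold \emph{Physarum polycephalum} finds short routes between
food sources by thickening the tubes that carry a large flow and
abandoning the others~\cite{NYT}. For a matrix $A\in\R^{n\times m}$, a
forcing $f\in\R^n$ and unit weights, the model of this behavior
introduced in~\cite{TKN} couples a conductivity $\mu$, a potential $u$
and a flux $v$ through
\begin{equation}
  \label{eq:pd}
  v=\diag(\mu)A^Tu\;,\qquad Av=f\;,\qquad \partial_t\mu=|v|-\mu\;.
\end{equation}
This \emph{Physarum Dynamics} (PD) solves the \emph{Basis Pursuit} (BP)
problem of minimizing $\|v\|_1$ subject to $Av=f$. This was shown for
graphs in~\cite{BMV} and for general matrices
in~\cite{SV,BBKKM}. In~\cite{SV} the forward Euler discretization of
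\eqref{eq:pd} was also identified with a damped Iteratively Reweighted
Least Squares (IRLS) method.

Replacing $A^T$ with the gradient gives the \emph{Dynamic
Monge-Kantorovich} (DMK) equations
\begin{equation}
  \label{eq:dmk}
  -\Div(\mu\nabla u)=f\;,\qquad \partial_t\mu=\mu|\nabla u|-\mu\;,
\end{equation}
with zero Neumann conditions. Facca, Cardin and Putti~\cite{FCP1}
proved that H\"older continuous solutions exist for a short time. They
conjectured convergence to the optimal transport density, a claim
supported by the computations in~\cite{FDCP}. In~\cite{FCP2} they put
\eqref{eq:pd} and \eqref{eq:dmk} side by side and showed that the two
systems share a Lyapunov functional. For \eqref{eq:pd} this functional
yields global existence for every matrix of full rank, while for
\eqref{eq:dmk} they left global existence and convergence open.

Later, Facca and Piazzon~\cite{FP} obtained a global and convergent
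evolution by taking the gradient flow of the same functional in a
weak-$*$ metric, which is a different equation. Partial regularity is
known for a related network formation model in which the conductance
solves a parabolic system~\cite{LX}. System \eqref{eq:dmk} has no
diffusion, and we know of no regularity result for it beyond the short
time interval of~\cite{FCP1}.

Our first aim is to prove such a result. We do so in the continuum
counterpart of the setting of~\cite{FCP2}, where $A$ is any homogeneous
differential operator with constant coefficients and constant rank. In
convex domains of dimension two and three, and for locally H\"older
data of finite energy, we construct a global generalized solution for
which \emph{almost every point has an infinite lifetime}. This means
that, up to any given time, the conductivity and the flux are H\"older
continuous and solve the equations in a neighborhood of the point.

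Our second aim is to show that this solution solves the continuum BP
problem at large times, and to give rates. Thus the rule
$\partial_t\mu=|v|-\mu$ computes optimal transport densities, optimal
elastic structures, and mass-minimizing surfaces.

These results fall short of global classical well-posedness. We do not
exclude a closed null set of singular points. On it the conductivity may
concentrate, and we prove only $\partial_t\mu\ge|v|-\mu$. Uniqueness is
obtained only as long as a solution with bounded gradient exists.

The proof rests on one observation. The dissipation of the Lyapunov
functional is \emph{cubic} in the gradient, and in dimension at most
three the $L^3$ norm of the gradient bounds the speed at which
singularities can enter a ball. We prove this with a shrinking-domain
argument of the kind used in abstract Cauchy-Kovalevskaya
theorems~\cite{Nis}. The logarithm of the radius of the ball is then
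controlled by the time integral of a maximal function, a device that we
borrow from the theory of Lagrangian flows~\cite{CDL}. The large-time
analysis adapts the entropy argument used in finite dimension
in~\cite{SV,Bon}.

Section~\ref{sec:model} introduces the continuum problem, states the
two theorems, and gives the examples. Section~\ref{sec:scheme} proves
regularity estimates for the forward Euler scheme that are uniform in
the time step. Section~\ref{sec:limit} passes to the limit and studies
large times.

\section{From Basis Pursuit to the continuum}
\label{sec:model}

Throughout, $d\in\{2,3\}$ and $\Om\subset\R^d$ is bounded, open and
convex. Consider the operator of order $\kappa\ge1$
\[
  G=\sum_{|\alpha|=\kappa}G_\alpha\partial^\alpha\;,\qquad
  G_\alpha\in\R^{m\times n}\;,
\]
and its formal adjoint $A=(-1)^\kappa\sum G_\alpha^T\partial^\alpha$.
From now on $|\cdot|$ is the Euclidean norm. We fix $\delta\in(0,1)$,
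and write $[\psi]_B$ for the $\delta$-H\"older seminorm and $(\psi)_B$
for the mean of $\psi$ on $B$. Our assumptions are the following.
\begin{enumerate}
\item[(H1)] The symbol $G(\xi)=\sum G_\alpha\xi^\alpha$ has the same
  rank $q\ge1$ for all $\xi\in\R^d\setminus\{0\}$.
\item[(H2)] The forcing is $f=A\hat v$, where
  $\hat v\in L^1(\Om;\R^m)$ is extended by zero. The initial
  conductivity $\mu_0\in L^1(\Om)$ satisfies $\mu_0\ge c_0>0$ and
  $\int_\Om|\hat v|^2/\mu_0\dx<\infty$. Both $\hat v$ and $\mu_0$
  belong to $C^\delta_{\rm loc}(\Om_0)$, where $\Om_0\subset\Om$ is an
  open set of full measure.
\end{enumerate}
Test functions $w$ always range over $C^\infty(\R^d;\R^n)$, so that
$\langle f,w\rangle=\int_\Om\hat v\cdot Gw\dx$. An $\R^m$-valued
measure $v$ on $\Omb$ is \emph{admissible} if $Av=f$, that is, if
$\int Gw\cdot dv=\langle f,w\rangle$ for all $w$. This includes the
natural boundary conditions. The continuum BP problem is
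\begin{equation}
  \label{eq:bp}
  W:=\min\left\{|v|(\Omb)\ :\ Av=f\right\}\;.
\end{equation}

For a non-negative measure $\mu$ on $\Omb$, the Lyapunov functional
of~\cite{FCP2} becomes
\[
  \Lyap(\mu):=\Ene(\mu)+\frac12\mu(\Omb)\;,\qquad
  \Ene(\mu):=\sup_w\Big\{\langle f,w\rangle-\frac12\int|Gw|^2d\mu\Big\}\;.
\]
It is weakly-$*$ lower semicontinuous. By Young's inequality,
\begin{equation}
  \label{eq:thomson}
  \Ene(\mu)\le\frac12\int|\zeta|^2d\mu
  \qquad\text{whenever $\zeta\mu$ is admissible.}
\end{equation}
If $\Ene(\mu)<\infty$, the Riesz theorem gives an admissible $\zeta\mu$
for which equality holds, and then
$\Lyap(\mu)=\int|\zeta|\,d\mu+\frac12\int(|\zeta|-1)^2d\mu$. Hence, as
in~\cite{BB,FCP2}, $\min\Lyap=W$, and the minimizers of $\Lyap$ are the
measures $|v^*|$ with $v^*$ optimal in \eqref{eq:bp}.

Let $\Cnd$ be the set of $\mu\in L^1(\Om)$ such that $\mu\ge c\mu_0$
for some $c>0$. For $\mu\in\Cnd$, let $X_\mu$ be the closure of the
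fields $Gw$ in $L^2(\mu\dx)$. Note that
$X_\mu\subset X_{\mu_0}\subset L^2(\Om)$. We define $g[\mu]\in X_\mu$ by
\begin{equation}
  \label{eq:ohm}
  \int_\Om\mu\,g[\mu]\cdot\zeta\dx=\int_\Om\hat v\cdot\zeta\dx
  \qquad\forall\zeta\in X_\mu\;.
\end{equation}
The field $g[\mu]$ plays the role of $Gu$. The flux $\mu g[\mu]$ is
admissible, and
$2\Ene(\mu)=\int\mu|g[\mu]|^2\dx=\int\hat v\cdot g[\mu]\dx$. The
continuum PD is
\begin{equation}
  \label{eq:cpd}
  \partial_t\mu=\mu\,|g[\mu]|-\mu\;,\qquad\mu(0)=\mu_0\;.
\end{equation}
For $h\in(0,1]$ and $t_k=kh$, we discretize it by $\mu^0=\mu_0$ and
\begin{equation}
  \label{eq:scheme}
  g^k=g[\mu^k]\;,\qquad v^k=\mu^kg^k\;,\qquad
  \mu^{k+1}=\frac{\mu^k+h|v^k|}{1+h}=\mu^k\,\frac{1+h|g^k|}{1+h}\;.
\end{equation}
This is forward Euler, or damped IRLS, with step $h/(1+h)$. All the
iterates lie in $\Cnd$, and $\mu^k\ge e^{-t_k}\mu_0$. We denote by
$\mu_h,g_h,v_h$ the functions equal to $\mu^k,g^k,v^k$ on
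$[t_k,t_{k+1})$.

\begin{Theo}
  \label{th:reg}
  Let $d\in\{2,3\}$ and assume {\rm(H1)} and {\rm(H2)}. Every sequence
  $h\to0$ has a subsequence along which, for all $t\ge0$,
  $\mu_h(t)\to\mu(t)$ and $v_h(t)\to v(t)$ weakly-$*$ as measures on
  $\Omb$, and $g_h(t)\to g(t)$ weakly in $X_{\mu_0}$. The limit has the
  following properties.
  \begin{enumerate}[\rm(i)]
  \item There is a lower semicontinuous lifetime
    $T^*:\Om_0\to(0,\infty]$ with
    \[
      T^*(x)=\infty\qquad\text{for almost every }x\;,
    \]
    such that on $\Reg=\{(t,x):0\le t<T^*(x)\}$ the conductivity has a
    positive continuous density $\mu(t,x)$. On $\Reg$ the functions
    $\mu$ and $g$ are $C^\delta$ in $x$, with locally uniform bounds,
    $v=\mu g$, and
    \begin{equation}
      \label{eq:exp}
      \mu(t,x)=\mu_0(x)\exp\int_0^t\big(|g(s,x)|-1\big)\,ds\;.
    \end{equation}
    Except at countably many times, $\partial_t\mu=\mu|g|-\mu$ at every
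    point of $\Reg$.
  \item The sets $\Sigma_t=\Omb\setminus\{T^*>t\}$ are closed, increase
    with $t$, and have measure zero. Outside $\Sigma_t$, the
    convergence of $\mu_h(t)$ and $g_h(t)$ is locally uniform. For
    every $t$ and every compact $K\subset\Om_0$ there is $C$ such that
    \[
      \big|\{x\in K:\dist(x,\Sigma_t)<r\}\big|\le C|\log r|^{-3}
      \qquad\forall r\in(0,1/2]\;.
    \]
  \item The flux $v(t)$ is admissible for all $t$. Weakly in
    $[0,\infty)\times\Omb$,
    \[
      \partial_t\mu=|v|-\mu+\omega\;,\qquad\mu(0)=\mu_0\;,
    \]
    where $\omega(t)$ is a non-negative measure supported in $\Sigma_t$.
  \item The function
    $\Lambda(t):=\frac12\int_\Om\hat v\cdot g(t)\dx+\frac12\mu(t)(\Omb)$
    satisfies $\Lambda(0)=\Lyap(\mu_0)$. It bounds both
    $\Lyap(\mu(t))$ and $(|v(t)|+\omega(t))(\Omb)$ from above, and for
    $s<t$
    \[
      \Lambda(t)+\frac12\int_s^t\!\!\int_\Om
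      \mu\,(|g|+1)(|g|-1)^2\dx\,d\tau\le\Lambda(s)\;.
    \]
  \item If \eqref{eq:cpd} has a solution $\bar\mu$ on $[0,T]$ with
    $\sup_{t\le T}\|g[\bar\mu(t)]\|_{L^\infty(\Om)}<\infty$, then
    $\mu=\bar\mu$, $v=\bar\mu\,g[\bar\mu]$ and $\omega=0$ on $[0,T]$.
  \end{enumerate}
\end{Theo}

In integrals with respect to $dx$, the symbol $\mu$ denotes the density
in \eqref{eq:exp}. The large-time behavior involves the dual problem
\begin{equation}
  \label{eq:dual}
  \max\Big\{\int_\Om\hat v\cdot\zeta\dx\ :\
  \zeta\in X_{\mu_0},\ |\zeta|\le1\Big\}\;,
\end{equation}
whose maximum is attained and equals $W$ (Lemma~\ref{le:dual} below).

\begin{Theo}
  \label{th:conv}
  Under the assumptions of Theorem~\ref{th:reg}, the solutions given
  there satisfy $\Lambda(t)\to W$ and $\omega(t)(\Omb)\to0$ as
  $t\to\infty$. Every weak-$*$ limit point of $v(t)$ solves
  \eqref{eq:bp}, and every weak-$*$ limit point of $\mu(t)$ minimizes
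  $\Lyap$. For every solution $g^*$ of \eqref{eq:dual},
  \begin{equation}
    \label{eq:pot}
    \int_\Om\mu(t)\,|g(t)-g^*|^2\dx\le2\,(\Lambda(t)-W)\;.
  \end{equation}
  For every admissible $z\in L^2(dx/\mu_0)$ and every $t>0$,
  \begin{equation}
    \label{eq:rate}
    \Lambda(t)\le\|z\|_{L^1}
    +\frac1t\int_\Om\Big(|z|\log\frac{|z|}{\mu_0}-|z|+\mu_0\Big)\dx\;.
  \end{equation}
  If $\hat v\in W^{s,p}(\R^d)$ for some $s\in(0,1)$ and
  $p\in(1,\infty)$, then $\Lambda(t)-W=O(t^{-1}\log t)$.
\end{Theo}

\begin{Remark}[Optimal transport]
  Let $G=\nabla$, let $f\in L^\infty(\Om)$ have zero mean, and let
  $\mu_0\in C^\delta(\Omb)$ be positive. Then (H2) holds with
  $\Om_0=\Om$ and with $\hat v$ the gradient of the solution of the
  Neumann problem for the Laplacian. Equation \eqref{eq:cpd} is
  \eqref{eq:dmk}, and by (v) our solution continues the local solution
  of~\cite{FCP1}. Problem \eqref{eq:bp} has a unique solution $v^*$, and
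  the transport density $\mu^*=|v^*|$ is bounded~\cite[Chapter~4]{San}.
  Hence $\mu(t)\to\mu^*$ weakly-$*$, and \eqref{eq:rate} with $z=v^*$
  gives $\Lambda(t)-W=O(1/t)$.
\end{Remark}

\begin{Remark}[Elastic structures]
  Let $Gu=\mathbb{C}^{1/2}(\nabla u+\nabla u^T)/2$, where $\mathbb{C}$
  is a constant positive definite elasticity tensor. Let
  $f\in L^\infty(\Om;\R^d)$ have zero resultant and zero moment. We can
  take $\hat v=Gu_0$, where $u_0$ solves the traction problem with unit
  density, and any positive $\mu_0\in C^\delta(\Omb)$. Then
  \eqref{eq:cpd} adds material where the strain exceeds a set point and
  removes it elsewhere. By Theorem~\ref{th:conv}, it approaches the
  solutions of the mass optimization problem of~\cite{BB}.
\end{Remark}

\begin{Remark}[Plateau problem]
  Let $d=3$ and $G=A=\curl$. Let $f$ be the unit tangent measure of a
  smooth simple closed curve $\Gamma\subset\Om$. Then \eqref{eq:bp}
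  asks for a real $2$-current of least mass with boundary $\Gamma$. The
  Biot-Savart field $b$ of $\Gamma$ is a gradient $\nabla\psi$ outside
  the convex hull of $\Gamma$. Choose $\chi\in C_c^\infty(\Om)$ equal
  to one near this hull. Then (H2) holds with
  \[
    \hat v=b-\nabla((1-\chi)\psi)\;,\qquad
    \mu_0=1/\dist(\cdot,\Gamma)\;,\qquad\Om_0=\Om\setminus\Gamma\;.
  \]
  Since $|\hat v|\le C\mu_0$ and $|\nabla\hat v|\le C\mu_0^2$, we have
  $\hat v\in W^{s,p}$ for $(1+s)p<2$. Thus the mass of $v(t)$ exceeds
  the least mass by $O(t^{-1}\log t)$.
\end{Remark}

\section{Time discretization}
\label{sec:scheme}

\subsection{Forward Euler and the Lyapunov functional}

We first collect the global estimates. Set $\Lyap_0=\Lyap(\mu_0)$ and
\[
  \Theta(\gamma)=\frac{\gamma^3}{1+h\gamma}\;,\qquad
  \theta_k=\int_\Om\Theta(|g^k|)\dx\;.
\]
The rescaled conductivities $\tilde\mu^k=(1+h)^k\mu^k$ increase with
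$k$. We also set
\[
  \tilde g^k=g[\tilde\mu^k]=(1+h)^{-k}g^k\;,\qquad
  \Esc^k=\int_\Om\tilde\mu^k|\tilde g^k|^2\dx\;.
\]

\begin{Lemma}
  \label{le:scheme}
  The iterates \eqref{eq:scheme} satisfy
  $\|v^k\|_{L^1}\le\Lyap(\mu^k)\le\Lyap_0$ and
  \begin{gather}
    \label{eq:diss}
    \Lyap(\mu^k)-\Lyap(\mu^{k+1})\ge\frac{h}{2(1+h)}\int_\Om\mu^k\,
    \frac{(|g^k|+1)(|g^k|-1)^2}{1+h|g^k|}\dx\;,\\
    \label{eq:cubic}
    \sum_{t_{k+1}\le T}h\,\theta_k\le D_T:=16(1+T)e^T\Lyap_0/c_0\;.
  \end{gather}
  For $j\le k$ we have
  \begin{equation}
    \label{eq:time}
    \int_\Om\mu_0|\tilde g^k-\tilde g^j|^2\dx\le\Esc^j-\Esc^k\;,\qquad
    \|v^k-v^j\|_{L^1}^2\le2e^{t_k}\Lyap_0\,(\Esc^j-\Esc^k)\;.
  \end{equation}
\end{Lemma}

\begin{proof}
  Write $\gamma=|g^k|$. The bound $\|v^k\|_{L^1}\le\Lyap(\mu^k)$
  follows from $2\gamma\le\gamma^2+1$. Since $v^k$ is admissible,
  \eqref{eq:thomson} gives
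  $2\Ene(\mu^{k+1})\le\int|v^k|^2/\mu^{k+1}\dx$. Hence
  $2\Lyap(\mu^k)-2\Lyap(\mu^{k+1})$ is at least the integral of $\mu^k$
  times
  \[
    \gamma^2+1-\gamma^2\frac{1+h}{1+h\gamma}-\frac{1+h\gamma}{1+h}
    =\frac{h(\gamma-1)^2(\gamma+1+h\gamma)}{(1+h)(1+h\gamma)}\;.
  \]
  This proves \eqref{eq:diss}. For $\gamma\ge2$ we have
  $(\gamma+1)(\gamma-1)^2\ge\gamma^3/4$, and for $\gamma\le2$ we have
  $\Theta(\gamma)\le8$. As $\int\mu^k\dx\le2\Lyap_0$, we obtain
  \[
    h\int_\Om\mu^k\Theta(|g^k|)\dx
    \le16\big(\Lyap(\mu^k)-\Lyap(\mu^{k+1})\big)+16h\Lyap_0\;.
  \]
  Summing and using $\mu^k\ge c_0e^{-T}$ gives \eqref{eq:cubic}.

  For $j\le k$ we have $\tilde g^k\in X_{\mu^j}$, so \eqref{eq:ohm}
  yields
  $\int v^j\cdot\tilde g^k\dx=\int\hat v\cdot\tilde g^k\dx=\Esc^k$.
  Expanding the squares and using $\tilde\mu^j\le\tilde\mu^k$, we find
  \[
    \int_\Om\tilde\mu^j|\tilde g^k-\tilde g^j|^2\dx\le\Esc^j-\Esc^k\;,
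    \qquad
    \int_\Om\frac{|v^k-v^j|^2}{\tilde\mu^k}\dx\le\Esc^j-\Esc^k\;.
  \]
  These give \eqref{eq:time}, the second one through the Cauchy-Schwarz
  inequality.
\end{proof}

\subsection{Regular balls}

We call a ball $B_R(x)\subset\Om_0$ \emph{regular} for $\mu$ if
\begin{equation}
  \label{eq:regball}
  [\log\mu]_{B_s(x)}\le(R-s)^{-\delta}\qquad\forall s\in(0,R)\;.
\end{equation}
The bound degenerates at the boundary, so singularities may touch a
regular ball from outside. Every ball contained in a regular ball is
regular, because $B_s(x')\subset B_{s+|x-x'|}(x)$. We define
\[
  \ell_h(T,x):=\sup\big\{R:\ B_R(x)\text{ is regular for all $\mu^k$
    with }t_k\le T\big\}\;,
\]
with $\sup\emptyset=0$. This function is bounded by the diameter of
$\Om$, non-increasing in $T$, and $1$-Lipschitz in $x\in\R^d$. The
following estimate is the core of the paper.

\begin{Prop}
  \label{pr:radius}
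  For every $T>0$ and every compact $K\subset\Om_0$ there is a constant
  $C$, independent of $h$, such that
  \begin{equation}
    \label{eq:radius}
    \big|\{x\in K:\ell_h(T,x)<r\}\big|\le C\big(|\log r|^{-3}+h^2\big)
    \qquad\forall r\in(0,1/2]\;.
  \end{equation}
  Moreover, for every $x\in\Om_0$ there is $T>0$ such that
  $\inf_h\ell_h(T,x)>0$.
\end{Prop}

Two lemmas are needed. The first is an interior Schauder estimate. It is
classical when $G=\nabla$, and we include the proof because $AG$ need
not be elliptic.

\begin{Lemma}
  \label{le:schauder}
  Let $B=B_\rho(y)$ and $B'=B_{\rho/2}(y)$. Let $\mu>0$ satisfy
  $\rho^\delta[\log\mu]_B\le1$, and let $F\in C^\delta(B)$. Suppose
  that $g$ is a limit in $L^2(B)$ of fields $Gw$, and that
  $A(\mu g-F)=0$ in $B$. Then
  \[
    \sup_{B'}|g|+\rho^\delta[g]_{B'}
    \le C_0\Big((|g|^2)_B^{1/2}+\frac{\rho^\delta[F]_B}{\mu(y)}\Big)\;,
  \]
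  where $C_0\ge1$ depends only on $G$ and $\delta$.
\end{Lemma}

\begin{proof}
  We first construct an annihilator of $G$, in the spirit
  of~\cite{Rai}. Let $\lambda_1,\dots,\lambda_q$ be the non-zero
  eigenvalues of $S(\xi)=G(\xi)G(\xi)^T$. Up to sign, their elementary
  symmetric functions are coefficients of the characteristic polynomial
  of $S(\xi)$, so they are homogeneous polynomials in $\xi$. Thus
  \[
    Q(\xi):=\prod_{i=1}^q\big(\lambda_iI-S(\xi)\big)
    =P(\xi)I+Q_1(\xi)G(\xi)^T
  \]
  is a homogeneous matrix polynomial. Here $Q_1$ is a polynomial and
  $P=\lambda_1\cdots\lambda_q$ is positive for $\xi\ne0$. We have
  $Q(\xi)G(\xi)=0$, so $Q(\partial)g=0$ in $B$.

  If $Q(\partial)z=0$ and $Az=0$ in a ball $B_R(x)$, each component of
  $z$ solves the scalar homogeneous elliptic equation $P(\partial)z=0$.
  The interior estimates for this equation~\cite[Section~4.4]{Hor} give,
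  for all constant vectors $c$,
  \begin{equation}
    \label{eq:harm}
    \sup_{B_{R/2}(x)}\big(|z-c|+R|\nabla z|\big)
    \le C\,(|z-c|^2)_{B_R(x)}^{1/2}\;.
  \end{equation}
  Let $\Pi$ be the Fourier multiplier whose symbol is the orthogonal
  projection onto the range of $G(\xi)$. It has norm one on
  $L^2(\R^d)$, and $Q(\partial)\Pi=0$, $A\Pi=A$.

  By scaling we may assume $y=0$, $\rho=1$ and $\mu(0)=1$. Then
  $e^{-1}\le\mu\le e$ and $[\mu]_B\le e$. Put
  $N^2=\int_B|g|^2\dx+[F]_B^2$. For $|x|<3/4$ and $R\le1/4$, define
  \[
    z=g+\frac1{\mu(x)}\,
    \Pi\Big[\mathbf 1_{B_R(x)}\big((\mu-\mu(x))g-F+F(x)\big)\Big]\;.
  \]
  Then $Q(\partial)z=0$ and $Az=0$ in $B_R(x)$. Let $I(R)$ and $J(R)$ be
  the integrals over $B_R(x)$ of $|g|^2$ and $|g-(g)_{B_R(x)}|^2$. We
  have $\|z-g\|_{L^2}^2\le CR^{2\delta}(I(R)+R^dN^2)$. Together with
  \eqref{eq:harm}, this gives for $s\le R$
  \begin{align*}
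    I(s)&\le C\big((s/R)^d+R^{2\delta}\big)I(R)+CN^2R^{d+2\delta}\;,\\
    J(s)&\le C(s/R)^{d+2}J(R)+CR^{2\delta}I(R)+CN^2R^{d+2\delta}\;.
  \end{align*}

  We use the standard iteration lemma~\cite[Lemma~5.13]{GM}. It states
  that if $\Phi\ge0$ is non-decreasing and
  $\Phi(s)\le C((s/R)^\alpha+\varepsilon)\Phi(R)+MR^\beta$ for
  $s\le R\le R_*$, where $0<\beta<\alpha$ and
  $\varepsilon\le\varepsilon_0(C,\alpha,\beta)$, then
  $\Phi(s)\le C'(R_*^{-\beta}\Phi(R_*)+M)s^\beta$. With $R_*$ small, the
  first inequality yields $I(R)\le CN^2R^{d-\delta}$. The second then
  yields $J(R)\le CN^2R^{d+\delta}$. Summing over dyadic radii shows
  that the means $(g)_{B_R(x)}$ are bounded by $CN$, so
  $I(R)\le CN^2R^d$. A further use of the second inequality gives
  $J(R)\le CN^2R^{d+2\delta}$. Campanato's characterization of
  $C^\delta$ concludes the proof.
\end{proof}

By induction, all the $\mu^k$ and $g^k$ belong to
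$C^\delta_{\rm loc}(\Om_0)$. The second lemma shows that one time step
reduces the radius of a regular ball by a fraction of order $h$.

\begin{Lemma}
  \label{le:step}
  Let $C_1=48C_0/\delta$. Suppose that $B_R(x)$ is regular for $\mu^k$
  and that $b>0$ satisfies
  \begin{equation}
    \label{eq:b}
    \big(\Theta(|g^k|)\big)_{B_R(x)}\le b^3\;,\qquad
    R^\delta[\hat v]_{B_R(x)}\le b\,c_0e^{-t_k}\;,\qquad C_1hb<1\;.
  \end{equation}
  Then $B_{R'}(x)$ is regular for $\mu^{k+1}$, where $R'=R(1-C_1hb)$.
\end{Lemma}

\begin{proof}
  Fix $s<R'$, and put $\rho=(R-s)/2$ and $a=Rb/\rho$. Then $a\ge2b$.
  Also $ha\le1$, because $R-s\ge C_1hRb\ge2hRb$.

  Let $y\in B_s(x)$ and $B=B_\rho(y)$. Since $B\subset B_{s+\rho}(x)$
  and $R-s-\rho=\rho$, condition \eqref{eq:regball} gives
  $\rho^\delta[\log\mu^k]_B\le1$. Since $d\le3$,
  \begin{equation}
    \label{eq:dim}
    \big(\Theta(|g^k|)\big)_B\le(R/\rho)^d\,b^3\le a^3\;.
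  \end{equation}
  For $\gamma\ge a$ we have
  $\Theta(\gamma)/\gamma^2\ge a/(1+ha)\ge a/2$. Hence
  $\gamma^2\le a^2+2\Theta(\gamma)/a$ for all $\gamma\ge0$, and
  $(|g^k|^2)_B\le3a^2$. Lemma~\ref{le:schauder} with $F=\hat v$ gives
  \[
    \sup_{B_{\rho/2}(y)}|g^k|+\rho^\delta[g^k]_{B_{\rho/2}(y)}
    \le C_0(\sqrt3\,a+b)\le3C_0a\;.
  \]
  For two points of $B_s(x)$ we use the seminorm if their distance is
  less than $\rho/2$, and the supremum otherwise. We obtain
  \[
    [g^k]_{B_s(x)}\le12C_0\,a\rho^{-\delta}
    \le48C_0\,Rb\,(R-s)^{-1-\delta}\;.
  \]
  Now $\log\mu^{k+1}=\log\mu^k+\log(1+h|g^k|)-\log(1+h)$, and the map
  $g\mapsto\log(1+h|g|)$ is $h$-Lipschitz. Since
  $48C_0hRb=\delta(R-R')$, it follows that
  \[
    [\log\mu^{k+1}]_{B_s(x)}
    \le(R-s)^{-\delta}+\delta(R-R')(R-s)^{-1-\delta}
    \le(R'-s)^{-\delta}\;.
  \]
  The last step is the convexity of $r\mapsto r^{-\delta}$.
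\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:radius}]
  Choose $R_0>0$ such that, for all $x\in K$, the ball $B=B_{R_0}(x)$
  lies in $\Om_0$ and
  \[
    R_0^\delta[\log\mu_0]_B\le1\;,\qquad
    R_0^\delta[\hat v]_B\le c_0e^{-T}\;.
  \]
  These balls are regular for $\mu_0$. The second condition in
  \eqref{eq:b} holds whenever $R\le R_0$, $b\ge1$ and $t_k\le T$. Below,
  $k$ ranges over the indices with $t_{k+1}\le T$. By \eqref{eq:cubic}
  and H\"older's inequality,
  \begin{equation}
    \label{eq:sum}
    \sum_kh\,\theta_k^{1/3}\le T^{2/3}D_T^{1/3}\;.
  \end{equation}

  In proving \eqref{eq:radius} we may assume $4C_1h\le1$. Extend $g^k$
  by zero and set
  \[
    m_k(x)=\sup_{R>0}\big(\Theta(|g^k|)\big)_{B_R(x)}^{1/3}\;.
  \]
  The Hardy-Littlewood inequality gives
  $|\{m_k>\lambda\}|\le27\,\theta_k\lambda^{-3}$. Integrating in
  $\lambda$, we get $\int_Em_k\dx\le\frac92|E|^{2/3}\theta_k^{1/3}$ for
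  every measurable set $E$. For $\lambda>0$ consider
  \[
    E=\Big\{x\in K:\sum_kh\,m_k(x)>\lambda\Big\}\;,\qquad
    E'=\bigcup_k\{4C_1h\,m_k>1\}\;.
  \]
  By \eqref{eq:sum},
  $\lambda|E|\le\frac92|E|^{2/3}T^{2/3}D_T^{1/3}$. Together with
  \eqref{eq:cubic}, this gives
  \[
    |E|\le(9/2)^3\,T^2D_T\,\lambda^{-3}\;,\qquad
    |E'|\le27(4C_1)^3h^2D_T\;.
  \]

  Let $x\in K\setminus(E\cup E')$ and $b_k=m_k(x)+1$, so that
  $C_1hb_k\le1/2$. Define $R_{k+1}=R_k(1-C_1hb_k)$. By
  Lemma~\ref{le:step} and induction, $B_{R_{k+1}}(x)$ is regular for
  $\mu^{k+1}$. Since $1-\tau\ge e^{-2\tau}$ on $[0,1/2]$,
  \[
    \ell_h(T,x)\ge R_0\exp\big(-2C_1(\lambda+T)\big)\;.
  \]
  For small $r$, we choose $\lambda$ so that the right-hand side equals
  $r$ and obtain \eqref{eq:radius}. The remaining values of $r$ are
  covered by increasing $C$.

  For the last claim, take the radius $R_0$ associated with $K=\{x\}$
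  and $T=1$, and put $b_k=(\theta_k/|B_{R_0/2}|)^{1/3}+1$. By
  \eqref{eq:sum} there is $T\in(0,1]$, independent of $h$, such that
  $C_1\sum_khb_k\le1/2$. The radii $R_k$ then stay at least $R_0/2$, so
  \eqref{eq:b} holds at every step. Hence $\ell_h(T,x)\ge R_0/2$.
\end{proof}

\begin{Remark}
  The restriction $d\le3$ is essential only in \eqref{eq:dim}. Near the
  boundary of a regular ball, the cubic dissipation allows $|g|$ to grow
  like $(R-s)^{-d/3}$. Moving the boundary inward absorbs exactly one
  power of $R-s$. The quadratic energy alone would not reach dimension
  three.
\end{Remark}

\section{From the scheme to the dynamics}
\label{sec:limit}

The proofs of both theorems use a duality lemma, and this is where the
convexity of $\Om$ enters. We may assume $B_{2c}(0)\subset\Om$ for some
$c>0$. For $\varepsilon\in(0,1/2]$, let $\eta_\varepsilon$ be a standard
mollifier supported in $B_{c\varepsilon}(0)$, and set
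\[
  P_\varepsilon\zeta(x)=(\eta_\varepsilon*\zeta)\big((1-\varepsilon)x\big)\;.
\]
By convexity, for $x\in\Omb$ this involves only values of $\zeta$ in
$\Om$.

\begin{Lemma}
  \label{le:dual}
  For every $\zeta\in X_{\mu_0}$,
  \begin{equation}
    \label{eq:weakdual}
    \int_\Om\hat v\cdot P_\varepsilon\zeta\dx
    \le W\max_{\Omb}|P_\varepsilon\zeta|\;.
  \end{equation}
  Bounded elements of $X_{\mu_0}$ belong to $X_\mu$ for all
  $\mu\in\Cnd$. The maximum in \eqref{eq:dual} is attained and equals
  $W$, and
  \begin{equation}
    \label{eq:nogap}
    W=\inf\big\{\|z\|_{L^1}:\ z\in L^2(dx/\mu_0),\ Az=f\big\}\;.
  \end{equation}
\end{Lemma}

\begin{proof}
  The operator $P_\varepsilon$ is continuous from $L^2(\Om)$ to
  $C(\Omb)$. Since $G$ is homogeneous with constant coefficients,
  $P_\varepsilon$ preserves the fields of the form $Gw$. Hence
  $P_\varepsilon\zeta$ is a uniform limit of such fields. For an optimal
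  $v^*$ we thus have
  $\int\hat v\cdot P_\varepsilon\zeta\dx=\int P_\varepsilon\zeta\cdot dv^*$,
  which gives \eqref{eq:weakdual}.

  If $\zeta$ is bounded, then
  $|P_\varepsilon\zeta|\le\|\zeta\|_{L^\infty}$ and
  $P_\varepsilon\zeta\to\zeta$ in measure. By dominated convergence,
  $\zeta\in X_\mu$ for all $\mu\in\Cnd$, and
  $\int\hat v\cdot\zeta\dx\le W\|\zeta\|_{L^\infty}$.

  Let $W'\ge W$ be the infimum in \eqref{eq:nogap}. It is the $L^1$
  distance from $\hat v$ to $Z=\{z\in L^2(dx/\mu_0):Az=0\}$. The
  Hahn-Banach theorem gives $\zeta$ with $|\zeta|\le1$ that annihilates
  $Z$ and satisfies $\int\hat v\cdot\zeta\dx=W'$. The space $Z$ is the
  annihilator of $X_{\mu_0}$ in the duality between $L^2(\mu_0\dx)$ and
  $L^2(dx/\mu_0)$. Therefore $\zeta\in X_{\mu_0}$. It follows that
  $W'\le W$ and that $\zeta$ solves \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
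  \emph{Compactness.} By Lemma~\ref{le:scheme}, $\mu^k$ and $v^k$ are
  bounded in $L^1$, and $\int\mu_0|g^k|^2\dx\le2e^{t_k}\Lyap_0$.
  Moreover,
  \begin{equation}
    \label{eq:incr}
    \mu^{k+1}-\mu^k=h\big(|v^k|-\mu^{k+1}\big)
  \end{equation}
  has $L^1$ norm at most $3h\Lyap_0$. Along a subsequence, $\mu_h(t)$
  therefore converges weakly-$*$ for all $t$. By Helly's theorem we may
  also assume that the non-increasing functions
  $\Esc^{\lfloor t/h\rfloor}$ converge pointwise to a function $\Esc(t)$.

  By a diagonal argument, $g_h(t)$, $v_h(t)$ and $|v_h(t)|$ converge
  weakly at all rational times and at the countably many jumps of
  $\Esc$. At any other time they are weakly Cauchy, as one sees by
  comparison with a nearby rational time in \eqref{eq:time}. We call the
  limits $g(t)$, $v(t)$ and $\sigma(t)$. By \eqref{eq:time} they are
  continuous in norm at every continuity point of $\Esc$.

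  Finally, by the Arzel\`a-Ascoli theorem we may assume that
  $\ell_h(T,\cdot)$ converges uniformly to a $1$-Lipschitz function
  $\ell(T,\cdot)$ for each rational $T>0$.

  \emph{Proof of} (i) \emph{and} (ii). Let $T^*(x)$ be the supremum of
  the rational $T$ with $\ell(T,x)>0$. It is lower semicontinuous, and
  it is positive on $\Om_0$ by Proposition~\ref{pr:radius}. From
  \eqref{eq:radius} and Fatou's lemma,
  \[
    \big|\{x\in K:\ell(T,x)<r\}\big|\le C|\log r|^{-3}\;.
  \]
  Thus $\ell(T,\cdot)>0$ almost everywhere for each rational $T$, so
  $T^*=\infty$ almost everywhere. For rational $T>t$, the function
  $\ell(T,\cdot)$ vanishes on $\Sigma_t$. Hence
  $\ell(T,\cdot)\le\dist(\cdot,\Sigma_t)$, which gives the estimate in
  (ii).

  Let $(t_*,x)\in\Reg$. Choose a rational $T>t_*$ and $r$ with
  $0<r<\ell(T,x)$. For small $h$, the ball $B_r(x)$ is regular for all
  $\mu^k$ with $t_k\le T$. Since $\mu^k\ge c_0e^{-T}$ and
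  $\int\mu^k\dx\le2\Lyap_0$, the functions $\log\mu^k$ are uniformly
  bounded in $C^\delta(B_{r/2}(x))$. By Lemma~\ref{le:schauder}, the
  $g^k$ are uniformly bounded in $C^\delta(B_{r/4}(x))$. For each
  $t\le T$, the weak convergence of $\mu_h(t)$ and $g_h(t)$ is therefore
  uniform on $B_{r/4}(x)$. On this ball $v=\mu g$, $\sigma=\mu|g|$, and
  \[
    \log\frac{\mu_h(t)}{\mu_0}
    =\sum_{t_{k+1}\le t}\log\frac{1+h|g^k|}{1+h}
    =\int_0^t\big(|g_h(s)|-1\big)\,ds+O(h)\;.
  \]
  Dominated convergence gives \eqref{eq:exp}. At the continuity points
  of $\Esc$, the map $t\mapsto g(t)$ is continuous in $L^2$. By the
  H\"older bound it is also continuous there in the uniform norm on
  $B_{r/4}(x)$. Hence \eqref{eq:exp} can be differentiated at those
  times.

  \emph{Proof of} (iii) \emph{and} (iv). Admissibility passes to
  weak-$*$ limits. Summing \eqref{eq:incr} against a continuous function
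  and letting $h\to0$ gives
  $\mu(t)=\mu_0+\int_0^t(\sigma-\mu)\,ds$. The measure
  $\omega(t)=\sigma(t)-|v(t)|$ is non-negative, and we have just seen
  that it vanishes outside $\Sigma_t$.

  Since
  $2\Lyap(\mu_h(t))=\int\hat v\cdot g_h(t)\dx+\int\mu_h(t)\dx$, we have
  \begin{equation}
    \label{eq:Lambda}
    \Lambda(t)=\lim_{h\to0}\Lyap(\mu_h(t))\;.
  \end{equation}
  Lower semicontinuity gives $\Lyap(\mu(t))\le\Lambda(t)$, and
  Lemma~\ref{le:scheme} gives $\sigma(t)(\Omb)\le\Lambda(t)$. By (ii),
  $\mu_h$ and $g_h$ converge almost everywhere. The dissipation
  inequality thus follows from \eqref{eq:diss} and Fatou's lemma.

  \emph{Proof of} (v). Write $\bar g(t)=g[\bar\mu(t)]$. In this step
  the constants depend on $T$, $\int\mu_0\dx$ and $\sup|\bar g|$. The
  function $\bar\mu$ is given by \eqref{eq:exp} with $\bar g$ in place of
  $g$, so it is comparable to $\mu_0$.

  Let $\nu\in L^1(\Om)$ satisfy $\nu\ge e^{-T}\mu_0$. By
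  Lemma~\ref{le:dual}, the field $\zeta=g[\nu]-\bar g(t)$ lies in
  $X_\nu\subset X_{\bar\mu(t)}$. Subtracting the two identities
  \eqref{eq:ohm}, we find
  $\int\nu|\zeta|^2\dx=\int(\bar\mu(t)-\nu)\,\bar g(t)\cdot\zeta\dx$.
  Since $\bar\mu(t)\le C\nu$, this gives
  \begin{equation}
    \label{eq:stab}
    \big\|\sqrt\nu\,(g[\nu]-\bar g(t))\big\|_{L^2}
    \le C\big\|\sqrt\nu-\sqrt{\bar\mu(t)}\big\|_{L^2}\;.
  \end{equation}
  Taking $\nu=\bar\mu(s)$ shows that $\bar g$ is Lipschitz in time with
  values in $L^2(\mu_0\dx)$.

  Let $\psi(\gamma)=((1+h\gamma)/(1+h))^{1/2}$, which is
  $h/2$-Lipschitz. Then
  \[
    \sqrt{\mu^{k+1}}=\sqrt{\mu^k}\,\psi(|g^k|)\;,\qquad
    \sqrt{\bar\mu(t_{k+1})}
    =\sqrt{\bar\mu(t_k)}\,\psi(|\bar g(t_k)|)+O(h^2)\;,
  \]
  with the error measured in $L^2(\Om)$. By \eqref{eq:stab} with
  $\nu=\mu^k$, the errors
  $\epsilon_k=\|\sqrt{\mu^k}-\sqrt{\bar\mu(t_k)}\|_{L^2}$ satisfy
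  $\epsilon_{k+1}\le(1+Ch)\epsilon_k+Ch^2$. Hence $\epsilon_k=O(h)$.
  Using \eqref{eq:stab} once more, $\mu_h(t)\to\bar\mu(t)$ and
  $v_h(t)\to\bar\mu(t)\bar g(t)$ in $L^1(\Om)$, which proves (v).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
  By parts (iii) and (iv) of Theorem~\ref{th:reg}, for almost every $t$
  \[
    \frac{d}{dt}\,\mu(t)(\Omb)\le\Lambda(t)-\mu(t)(\Omb)
    =\int_\Om\hat v\cdot g(t)\dx-\Lambda(t)\;.
  \]
  Let $\zeta_t=\frac1t\int_0^tg(s)\,ds\in X_{\mu_0}$. We integrate in
  time and use that $\Lambda$ is non-increasing:
  \begin{equation}
    \label{eq:avg}
    \Lambda(t)\le\int_\Om\hat v\cdot\zeta_t\dx
    +\frac1t\Big(\int_\Om\mu_0\dx-\mu(t)(\Omb)\Big)\;.
  \end{equation}
  On the other hand, \eqref{eq:exp} gives
  \begin{equation}
    \label{eq:zeta}
    |\zeta_t|\le1+\frac1t\log\frac{\mu(t)}{\mu_0}
    \qquad\text{almost everywhere.}
  \end{equation}

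  Let $z\in L^2(dx/\mu_0)$ be admissible. Then
  $\int\hat v\cdot\zeta_t\dx=\int z\cdot\zeta_t\dx$. From
  \eqref{eq:zeta} and the inequality
  $|z|\log(\mu/|z|)\le\mu-|z|$, we get
  \[
    \int_\Om\hat v\cdot\zeta_t\dx\le\|z\|_{L^1}
    +\frac1t\int_\Om\Big(|z|\log\frac{|z|}{\mu_0}-|z|\Big)\dx
    +\frac1t\,\mu(t)(\Omb)\;.
  \]
  Together with \eqref{eq:avg}, this is \eqref{eq:rate}. The integral in
  \eqref{eq:rate} is finite, so \eqref{eq:nogap} gives
  $\lim\Lambda(t)\le W$. Theorem~\ref{th:reg} also gives
  \[
    W\le|v(t)|(\Omb)\le\Lambda(t)-\omega(t)(\Omb)\;,\qquad
    \Lyap(\mu(t))\le\Lambda(t)\;.
  \]
  Hence $\Lambda(t)\to W$ and $\omega(t)(\Omb)\to0$. The statements on
  limit points follow by lower semicontinuity.

  By Lemma~\ref{le:dual}, $g^*$ can be used as a test field in
  \eqref{eq:ohm} for $\mu^k$. Thus
  \[
    \int_\Om\mu^k|g^k-g^*|^2\dx
    =2\Ene(\mu^k)-2W+\int_\Om\mu^k|g^*|^2\dx
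    \le2\big(\Lyap(\mu^k)-W\big)\;.
  \]
  Fatou's lemma and \eqref{eq:Lambda} give \eqref{eq:pot}.

  Finally, let $\hat v\in W^{s,p}(\R^d)$ and $t\ge1$. By
  \eqref{eq:zeta}, $|\zeta_t|\le1+t^{-1}\log(1+\mu(t)/c_0)$, and the
  mass of $\mu(t)$ is at most $2\Lyap_0$. Hence $\zeta_t$ is bounded in
  $L^{p'}(\Om)$, and Jensen's inequality gives
  \[
    |P_\varepsilon\zeta_t|\le1+t^{-1}\log(1+C\varepsilon^{-d})\;.
  \]
  The adjoint $P_\varepsilon^*$ is a dilation followed by a
  mollification. As a map into $L^p(\Om)$, the operator
  $I-P_\varepsilon^*$ has norm $O(1)$ on $L^p(\R^d)$ and
  $O(\varepsilon)$ on $W^{1,p}(\R^d)$. By interpolation,
  $\|\hat v-P_\varepsilon^*\hat v\|_{L^p(\Om)}\le C\varepsilon^s$. Now
  \eqref{eq:avg} and \eqref{eq:weakdual} yield
  \[
    \Lambda(t)\le W\big(1+t^{-1}\log(1+C\varepsilon^{-d})\big)
    +C\varepsilon^s+C/t\;.
  \]
  The choice $\varepsilon=t^{-1/s}/2$ completes the proof.
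\end{proof}

\section{Conclusions}

In convex domains of dimension two and three, and under assumptions (H1)
and (H2), the continuum Physarum Dynamics has a global generalized
solution. It is H\"older continuous off a closed null set on each bounded
time interval, it continues the classical solution, and it approaches the
solutions of the Basis Pursuit problem. The regularity comes from the
cubic dissipation of the Lyapunov functional. No maximum principle is
used, which is why the argument applies to systems as well as to the DMK
equations.

It remains open whether interior singularities can form from smooth data,
whether the defect measure $\omega$ can be non-zero, and whether the
continuation past a singular time is unique. Dimensions $d\ge4$ are not
covered, because estimate \eqref{eq:dim} fails there.

\end{document}
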